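# How Much of a Deposit Should Be Public?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an on-chain auction a bid is backed by a deposit, and locking up one unit costs $c$. Because visible deposits can intimidate later bidders, it has been proposed to encrypt them. We ask what encryption costs when the auction rules can be redesigned. Bidders have i.i.d. private values and act once, in a fixed order, and losers are refunded. We study the fraction of first-best welfare lost by the best auction, in the worst case over the number of bidders and the value distribution, both known to the designer.

If nothing is visible, the loss is exactly $c\ln(1+1/c)$. If entry is visible but amounts are not, it remains of order $c\ln(1/c)$ as $c\to0$. If each entrant also reveals one bit about his own deposit, it falls to $(e+o(1))\,c\ln\ln(1/c)$. With public deposits it is $c(\ln\ln(1/c)+\gamma+o(1))$, where $\gamma$ is Euler's constant. We find the leading constant for every fixed number $K\ge2$ of visible deposit levels. The same results hold for revenue under regular distributions.

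## 1 Introduction

A smart contract cannot pursue a winner who fails to pay. On-chain auctions therefore collect a deposit from each bidder and return it if he loses. Locked funds are costly, and later bidders can usually see them. Schlegel and Mamageishvili [13] model this with a cost $c$ per unit deposited. They argue that visible deposits become wasteful signals in a second-price auction, and they suggest encrypting deposit levels. They also ask whether other payment rules would do better.

Encryption has a cost of its own. A late bidder who could have seen that he is already beaten now locks up funds for nothing. We ask how large this cost is, and how much of a deposit must be shown to avoid it.

The intuition is as follows. A bidder's deposit is worth its cost roughly when his chance of winning exceeds $c$. In a large market with no information, about $\ln(1/c)$ bidders are in this position. With public deposits, only those among them who beat all their predecessors need to deposit, and there are about $\ln\ln(1/c)$ such bidders. Seeing that a rival has entered shows only that he passed the current entry threshold, so the threshold can be raised very little. One more bit can show that he passed it by a wide margin, which cuts the pool of remaining contenders by a constant factor.

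The main work is to show that no auction beats these counts. Deposit sizes are chosen by the designer, who may also misallocate the item, pay rebates, treat bidders asymmetrically, or use entry decisions as a code. For i.i.d. bidders who act once and are refunded if they lose, we find:

1. Hiding the amounts forces a worst-case loss of order $c\ln(1/c)$, whether or not entry is visible.
2. One bit per entrant lowers the order to $c\ln\ln(1/c)$. Any further disclosure improves only the constant, by a factor of at most $e+o(1)$.
3. For every number of bidders $n\ge2$ and every $c$, an auction with public deposits Pareto-improves on the simultaneous second-price benchmark of [13].

In our auctions the winner pays his deposit. The results therefore do not defend the second-price rule. They show that changing the payment rule can be a better remedy than hiding the deposits.

### 1.1 Magnitudes

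At $c=0.01$, the worst-case loss is about $4.6\%$ if nothing is visible and below $2.6\%$ with public deposits. Our worst-case lower bounds use very many potential bidders, but a gain appears already with two. For two uniform bidders and $c\to0$, expected total deposits tend to $1$ in the benchmark of [13]. They tend to $1/2$ in the best efficient hidden auction without subsidies, and to $5/12$ in our public one.

### 1.2 Literature

The cost model is that of [13]. Cryptographic protocols that hide bids or deposits include [1, 5, 7].

Bulow and Klemperer [4] show that sequential entry is more efficient than simultaneous entry, although preemptive bids usually make it worse for the seller. Optimal sequential mechanisms are studied in [6]. In these papers a bidder pays a fixed cost to learn his value. Here he knows his value, and his cost depends on the payment rule.

The closest quantitative result is due to Ekbatani, Niazadeh, Nuti and Vondrák [8]. A decision maker who sees independent, non-identical values and can cancel earlier choices at proportional cost $c$ loses a fraction $\Theta(c\log(1/c))$ in the worst case. That problem has no incentives or hidden information. The idea of keeping only the successive records above a threshold, which underlies our upper bounds, appears in Harb's work on i.i.d. prophet inequalities [9]. Few-bit messages are studied in [2] for auctions and in [11] for threshold tests, in both cases without deposit costs.

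We use Myerson's envelope argument [12] and the feasibility inequality of Border [3]. We also use the fact, central to Hartline and Roughgarden [10], that bidders' surplus is governed by the inverse hazard rate.

## 2 Model and Results

There are $n\ge2$ bidders with i.i.d. values $v_i\in[0,1]$. The distribution $F$ has a continuous density $f$ that is positive on $(0,1)$. It is *regular* if $\varphi(v)=v-(1-F(v))/f(v)$ is nondecreasing.

Bidders act once, in the order $1,\dots,n$. Each sees the public record. He then either stays out and gets zero, or enters with a sealed message and a deposit $d_i\ge0$. The admissible actions may depend on the record. At the end, the contract selects at most one winner among the entrants, possibly at random, and charges
$$p_i\le d_i\,\mathbf 1\{i\text{ wins}\}.$$
Thus deposits cover payments and losers never pay. Bidder $i$'s payoff is $v_i\mathbf 1\{i\text{ wins}\}-p_i-cd_i$, where $c>0$. We call any such contract a *deposit auction*.

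The content of the record is described by a number $K$.

- If $K=0$, the record is empty. This is simultaneous depositing.
- If $1\le K<\infty$, it shows who has entered and one *label* in $\{1,\dots,K\}$ for each entrant. The label is a function of his own action and the earlier record, such as the range in which his deposit lies. So $K=1$ shows entry only, and $K=2$ adds one bit.
- If $K=\infty$, it shows entry, the deposits, and any other function of earlier actions that the designer chooses.

An equilibrium is a Bayesian Nash equilibrium, possibly mixed, in which every type best responds and expected payments are finite. The equilibria we construct are also perfect Bayesian. Write
$$D=E\sum_i d_i,\qquad R=E\sum_ip_i,\qquad W=E[v_{\rm win}]-cD$$
for deposits, revenue and welfare, with $v_{\rm win}=0$ if the item is unsold. Negative payments are allowed, provided that $R\ge0$.

Let $V=\max_iv_i$. Without deposit costs, optimal welfare is $W^*=E[V]$. For regular $F$, optimal revenue is $R^*=E[\varphi(V)^+]$, attained by a second-price auction with a reserve $r^*$ [12]. The *worst-case losses* are
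$$\ell^W_K(c)=\sup_{n,F}\ \inf\Big(1-\frac W{W^*}\Big),\qquad \ell^R_K(c)=\sup_{n,\ F\text{ regular}}\ \inf\Big(1-\frac R{R^*}\Big).$$
The infima range over deposit auctions with visibility $K$ and their equilibria. A statement about $\ell_K$ applies to both losses. For $c<1$ we write $L=\ln(1/c)$.

All our auctions use one pricing rule. Suppose a bidder may report any $t\in[w,1]$ and then wins with probability $x(t)$, where $x$ is nondecreasing. He deposits
$$d(t)=\frac{t\,x(t)-\int_w^tx(s)\,ds}{x(t)+c}\tag{1}$$
and pays this amount if he wins. Type $v$ earns $(v-t)x(t)+\int_w^tx$ from report $t$. So it is optimal to report truthfully if $v\ge w$ and to stay out otherwise. The numerator in (1) grows at rate $t\,dx(t)$, and $d(t)<t$ for $t>0$. Hence the deposit is strictly increasing wherever $x$ is.

### 2.1 Public deposits

Fix a reserve $r<1$. In both of the following auctions the highest report wins, with ties going to the later bidder.

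- The *sealed auction* ($K=0$) uses (1) with $w=r$ and $x=F^{n-1}$. It is a first-price auction.
- The *open auction* ($K=\infty$) uses (1) for bidder $i$ with $x=F^{n-i}$, and with $w$ the maximum of $r$ and the earlier reports. These reports can be read off the deposits.

In each case $x$ is the true winning probability when the others are truthful, so truthful play is an equilibrium. Let $m(v)=vF(v)^{n-1}-\int_r^vF^{n-1}$ for $v>r$, and $m(v)=0$ otherwise.

**Proposition 1.** *Consider an equilibrium of a deposit auction in which type $0$ of each bidder earns zero, and the item goes to the highest value if it exceeds $r$ and is otherwise unsold. For almost every $v$,*
$$E[d_i\mid v_i=v]\ge\frac{m(v)}{F(v)^{n-i}+c}.$$
*If $K=0$, the bound holds with $n-1$ in place of $n-i$. The open and the sealed auction attain the respective bounds.*

**Corollary 1.** *For all $n\ge2$, $F$ and $c$, compare the open auction with $r=0$ to any efficient equilibrium of the simultaneous second-price auction with deposits. Every type of every bidder has the same expected payoff, and the seller earns strictly more in the open auction.*

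A designer could also save on deposits by distorting the allocation. In the worst case this gains only $o(c)$ over the open auction's guarantee.

**Proposition 2.** *As $c\to0$,*
$$\ell_\infty(c)=c\,\big(\ln\ln(1/c)+\gamma+o(1)\big).$$

### 2.2 Encrypted deposits

When nothing is visible, the sealed auction has the best possible guarantee at every cost level.

**Proposition 3.** *For every $c>0$, $\ \ell_0(c)=c\ln(1+1/c)$.*

On a blockchain, encrypting the amounts typically still reveals that someone has bid. A designer can try to exploit this by adapting entry thresholds to the history. That cannot change the order of the loss.

**Proposition 4.** *For all sufficiently small $c$,*
$$0.48\,c\ln(1/c)\le\ell_1(c)\le c\ln(1+1/c).$$

### 2.3 Deposits with $K$ visible levels

Let $\kappa_K$ be the largest area of a staircase with $K-1$ steps under the graph of $\ln(1/\tau)$:
$$\kappa_K=\max_{0=\tau_0\le\tau_1\le\dots\le\tau_{K-1}\le1}\ \sum_{j=1}^{K-1}(\tau_j-\tau_{j-1})\ln\frac1{\tau_j}.\tag{2}$$
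Conditioning on $\tau=\tau_{K-1}$ gives $\kappa_K=\max_\tau\tau(\ln(1/\tau)+\kappa_{K-1})$. Hence
$$\kappa_1=0,\qquad \kappa_K=e^{\kappa_{K-1}-1}.$$
The maximizing cutoffs satisfy $0<\tau_1<\dots<\tau_{K-1}<1$. Put $\tau_K=1$.

Define the *rank* of a value $v$ as $y=n(1-F(v))$, and let $v(y)$ be the inverse map. Ranks are uniform on $[0,n]$, and lower ranks are better.

The *range auction* keeps a public threshold $Y_i$, starting at the rank of the reserve. Bidder $i$ may report any rank $y\le Y_i$. His label is the least $j$ with $y\le\tau_jY_i$, and the threshold then becomes $Y_{i+1}=\tau_jY_i$. If he stays out, the threshold is unchanged.

The best report wins. Deposits follow (1) with $w=v(Y_i)$ and $x=HF^{n-i}$. Here $H$ is the distribution function of the highest earlier report given the record, under truthful play, with $H=1$ if nobody has entered. For $i<n$ the deposit is strictly increasing in the reported value, so the label says which of $K$ intervals contains the deposit.

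**Proposition 5.** *For every fixed $K$ with $2\le K<\infty$, as $c\to0$,*
$$\ell_K(c)=\big(1/\kappa_K+o(1)\big)\,c\ln\ln(1/c).$$
*The range auction with a suitable reserve attains this bound.*

The constants for $K=2,3,4$ are $e$, about $1.88$ and about $1.60$. They decrease to $1$ as $K$ grows. With one bit, an entrant reveals whether he is in the best $1/e$ fraction of the types that would have entered.

## 3 Conclusion

A public deposit tells later bidders when to keep their money. With a suitable payment rule this information improves welfare and revenue, and one bit per deposit recovers the optimal order of the worst-case loss.

Two assumptions drive the lower bounds. If losers could be charged, a simultaneous all-pay auction would lose at most $c/(1+c)$. If bidders could wait and act later, a descending auction would need only the winner's deposit.

We have not determined the leading constant for $K=1$. Our auctions also depend on $n$ and $F$, and we do not know whether the same rates are attainable without this knowledge.

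## A Simultaneous depositing

We first collect facts that hold for every $K$. Fix an equilibrium. Let $x_i$ be the probability that $i$ wins, given the record he saw and his action. Values are independent, so conditioning also on $v_i$ does not change $x_i$. Let $u_i$ be his expected payoff given record, action and value. He can stay out, and he pays at most $d_i$, and only if he wins. So almost surely
$$u_i\ge0,\qquad u_i\ge v_ix_i-(x_i+c)d_i.\tag{3}$$

Let $X_i(v)$ and $U_i(v)$ be the winning probability and payoff of type $v$. Any type can copy any other, so the envelope argument gives
$$U_i(v)=U_i(0)+\int_0^vX_i,\qquad R=E[\varphi(v_{\rm win})]-\sum_iU_i(0)-cD,\tag{4}$$
where $\varphi(v_{\rm win})$ is read as $0$ if the item is unsold. Moreover $0\le\sum_iU_i(0)\le W-R\le1$.

Let $P$ be the price in a truthful second-price auction with reserve $r$, with $P=0$ if there is no sale. Under the hypotheses of Proposition 1, (4) gives $R=E[P]-cD$. Taking $r=0$ for welfare and $r=r^*$ for revenue, we obtain for such auctions:
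$$\text{if }D\le J\cdot E[P]\text{ for every }r,\text{ then both losses are at most }cJ.\tag{5}$$
The function $\beta(v)=E[P\mid V=v]$ is nondecreasing, and $m=\beta F^{n-1}$. The variable $T=F(V)^n$ is uniform on $[0,1]$.

All worst-case lower bounds use the truncated exponential distribution
$$F_n(v)=\frac{1-e^{-Av}}{1-e^{-A}},\qquad A=\ln(n+1).$$
Here $v(y)=1-\ln(1+y)/A$ and $f=A(1+y)/n$. The inverse hazard rate $(1-F_n)/f$ is decreasing and at most $1/A$. So $F_n$ is regular, and $\varphi(v)-\varphi(v')\ge v-v'$ for $v\ge v'$.

*Proof of Proposition 3.* **Upper bound.** In the sealed auction,
$$D=E\frac{\beta(V)}{F(V)^{n-1}+c}\le E\frac{\beta(V)}{T+c}\le E[P]\int_0^1\frac{dt}{t+c}.$$
The last step is Chebyshev's inequality for a nondecreasing and a nonincreasing function of $V$. Now apply (5).

**Lower bound.** Fix $c$ and $\varepsilon\in(0,1)$, use $F_n$, and let $n\to\infty$. A posted price $1-\varepsilon$ sells with probability tending to one. Since $\varepsilon$ is arbitrary, $W^*$ and $R^*$ tend to $1$. As $R\le W$, it suffices to bound $W$.

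Let $p=1-F_n(\varepsilon)$, which tends to $0$. Put $\psi(x)=x^2/(x+c)$ and $z_i=x_i\mathbf 1\{v_i>\varepsilon\}$. By (3), $v_ix_i-cd_i\le\psi(x_i)+u_i$. By (4) and the bound on the inverse hazard rate, $\sum_iE[u_i\mathbf 1\{v_i>\varepsilon\}]\le p+1/A$. Winners with values below $\varepsilon$ contribute at most $\varepsilon$, so
$$W\le\varepsilon+p+1/A+\sum_iE\,\psi(z_i).$$

Because $K=0$, the $z_i$ are independent. For $\theta\in(0,1)$ let $q_i=\Pr(z_i>\theta)\le p$ and $Q=\sum_iq_i$. At most one bidder wins, so
$$\sum_iE[z_i\mathbf 1\{z_i>\theta\}]\le1-\prod_i(1-q_i)\le1-e^{-Q/(1-p)}.$$
Subtracting $\theta Q$ gives $\sum_iE(z_i-\theta)^+\le h((1-p)\theta)$, where
$$h(\theta)=\max_{s\ge0}\,(1-e^{-s}-\theta s)=1-\theta+\theta\ln\theta=\int_0^1(x-\theta)^+\frac{dx}x.$$
We have $\psi(z)=\int_0^1(z-\theta)^+\psi''(\theta)\,d\theta$ with $\psi''>0$. Therefore, uniformly over auctions and equilibria,
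$$\sum_iE\,\psi(z_i)\le\int_0^1h\,\psi''\,d\theta+o(1)=\int_0^1\frac{\psi(x)}x\,dx+o(1)=1-c\ln(1+1/c)+o(1).$$
Finally let $\varepsilon\to0$. ∎

## B Proofs

*Proof of Proposition 1 and Corollary 1.* By (4), $E[p_i+cd_i\mid v_i=v]=m(v)$ for almost every $v$. Bidder $i$ wins only if all later values are at most $v$. This event has probability $F(v)^{n-i}$ and is independent of $d_i$. Hence
$$m(v)\le\big(F(v)^{n-i}+c\big)\,E[d_i\mid v_i=v].$$
If $K=0$, then $d_i$ is independent of all other values, which gives the exponent $n-1$.

In the open auction, $p_i=d_i\mathbf 1\{\text{all later values are at most }v\}$ almost surely, so equality holds. The same argument applies to the sealed auction.

For the corollary, both auctions satisfy the hypotheses with $r=0$, so payoffs agree by (4). The open auction has strictly smaller $D$, because $F^{n-i}>F^{n-1}$ on $(0,1)$ for $i\ge2$. It therefore has strictly larger $R=E[P]-cD$. ∎

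The remaining lower bounds share one setting. Let
$$n=\lceil e^{L^2}\rceil,\qquad F=F_n,\qquad\delta=L^{-2},$$
and let $c$ be small. All error terms are uniform over auctions and equilibria. Let $\ell$ be the relative welfare or revenue loss of a given equilibrium. We may assume $\ell\le cL$, since every claimed lower bound is smaller than $cL$. We will use that $(1-Y/n)^n\ge e^{-Y}/2$ for $0\le Y\le L+1$.

Let $C_i$ be the event that $y_i\le L$ and $y_j>y_i+\delta$ for all $j\ne i$. The next lemma says that a bidder who has a chance well above $c$ of being such a clear leader must deposit almost one unit.

**Lemma 1.** *Fix $\alpha\in(0,1)$. For each $i$, let $\mathcal F_i$ be a $\sigma$-field containing $i$'s value, his action and the record he saw. Let $B_i\in\mathcal F_i$ satisfy $B_i\subseteq\{y_i\le L\}$ and $\Pr(C_i\mid\mathcal F_i)\ge c^\alpha$ on $B_i$. Then, for small $c$,*
$$\sum_i\Pr(B_i,\ i\text{ stays out})\le c^{(1-\alpha)/3}\qquad\text{and}\qquad\ell\ge c\Big(\sum_i\Pr(B_i)-o(1)\Big).$$

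*Proof.* **Serious misallocation is rare.** Let $\rho$ be the probability that the best rank $y$ is at most $L$, but the item is unsold or goes to a rank above $y+\delta$. On this event, both $V-v_{\rm win}$ and $\varphi(V)^+-\varphi(v_{\rm win})$ are at least $\delta/(A(L+2))$. Both differences are always nonnegative, and $W^*,R^*\le1$. The definition of $W$, or (4), thus gives
$$\ell\ge cD+\frac{\rho\,\delta}{A(L+2)}.$$
In particular $\rho=O(cL^6)$.

**On $B_i$, bidder $i$ has a real chance of winning.** Let $\eta=c^{(1+\alpha)/2}$ and $S_i=\{x_i<\eta,\ y_i\le L\}\in\mathcal F_i$. Then
$$c^\alpha\Pr(B_i\cap S_i)\le\Pr(C_i\cap S_i)\le\Pr(C_i,\ i\text{ does not win})+\eta L/n.$$
The events $C_i$ are disjoint. Summing over $i$ gives
$$\sum_i\Pr(B_i,\ x_i<\eta)\le c^{-\alpha}(\rho+\eta L)\le c^{(1-\alpha)/3}.\tag{6}$$
Staying out implies $x_i=0$, so this proves the first claim.

**A real chance of winning requires a large deposit.** Consider the type $w=v(L+1)$, which satisfies $w\ge1-\ln(L+2)/L^2$. A value below $w$ wins with probability at most $\rho+(1-L/n)^n\le\rho+c$. Since $f\ge1/n$, (4) gives
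$$\frac1n\sum_iU_i(w)\le\frac1n+\rho+c.$$

Put $\Delta_i=(wx_i-(x_i+c)d_i)^+$. Type $w$ can draw a rank uniformly from $[0,L]$ and compute that rank's equilibrium action. He can then take this action if $\Delta_i>0$ and stay out otherwise. Hence $U_i(w)\ge E[\Delta_i\mid y_i\le L]$, and
$$\sum_iE[\Delta_i\mathbf 1\{y_i\le L\}]\le L(1/n+\rho+c)=O(cL^7).$$
Whenever $x_i\ge\eta$,
$$d_i\ge\frac{wx_i-\Delta_i}{x_i+c}\ge w-\frac{c+\Delta_i}\eta.$$
We sum this over the events $B_i\cap\{x_i\ge\eta\}$. Using (6) and $\sum_i\Pr(B_i)\le L$, we get $D\ge\sum_i\Pr(B_i)-o(1)$. ∎

*Proof of Proposition 2.* Write $\operatorname{Ein}(z)=\int_0^z(1-e^{-y})\,dy/y$. It is classical that $\operatorname{Ein}(z)=\ln z+\gamma+\int_z^\infty e^{-y}dy/y$.

**Upper bound.** By Proposition 1, the open auction has
$$D=E\Big[\beta(V)\,\frac1n\sum_{k=0}^{n-1}\frac1{T^{k/n}+c}\Big]\le E[P]\int_0^1\!\!\int_0^1\frac{ds\,dt}{t^s+c}.$$
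Here we bounded a left Riemann sum of an increasing function by its integral, and then applied Chebyshev's inequality. Substitute $t=e^{-y}$. The integral over $s$ equals
$$\frac1{cy}\ln\frac{1+ce^y}{1+c}.$$
This is at most $(e^y-1)/y$ for $y\le L$, and at most $(1+y-L)/(cL)$ for $y>L$. Integrating against $e^{-y}dy$ and applying (5) yields
$$\ell_\infty(c)\le c\,\big(\operatorname{Ein}(L)+2/L\big).$$

**Lower bound.** Fix $\mu\in(0,1)$. Let $\mathcal F_i$ be generated by the values and actions of bidders $1,\dots,i$, and let
$$B_i=\{y_i\le\mu L,\ \ y_j>y_i+\delta\text{ for all }j<i\}.$$
On $B_i$ we have $\Pr(C_i\mid\mathcal F_i)\ge e^{-\mu L-\delta}/2$. So Lemma 1 applies with $\alpha=(1+\mu)/2$. Summing a geometric series,
$$\sum_i\Pr(B_i)=\int_\delta^{\mu L+\delta}\frac{1-(1-y/n)^n}y\,dy\ge\operatorname{Ein}(\mu L)-\delta\ge\ln L+\ln\mu+\gamma-\delta.$$
Let $c\to0$ and then $\mu\to1$. ∎

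For finite $K\ge1$ we need a common construction. Give staying out the label $0$. Let $\sigma_i^\lambda(y)$ be the probability that bidder $i$ with rank $y$ shows label $\lambda$, given the record.

For the analysis only, we will define thresholds $L\ge Y_1\ge Y_2\ge\dots\ge0$ and call $i$ *marked* if $y_i\le Y_i$. Let $\mathcal G_i$ be generated by the labels and marks of the bidders before $i$. Each $Y_i$ will be $\mathcal G_i$-measurable. Let $\mathcal F_i$ add $i$'s value and action to $\mathcal G_i$. Put
$$g_i=\int_0^{Y_i}\sigma_i^0(y)\,dy.$$

A label depends only on the bidder's own rank, his own randomization and the record. Hence, given $\mathcal G_i$, the earlier ranks are independent. A marked bidder $j$ with label $\lambda$ has density proportional to $\sigma_j^\lambda$ on $[0,Y_j]$. An unmarked one has rank above $Y_j\ge Y_i$. Consequently, on $\{y_i\le Y_i-\delta\}$,
$$\Pr(C_i\mid\mathcal F_i)\ge\frac{e^{-Y_i}}2\prod_{j<i,\ j\text{ marked}}\Pr(y_j>Y_i\mid\mathcal G_i).\tag{7}$$
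Also, the expected number of marked bidders with $y_i>Y_i-\delta$ is at most $\delta$.

*Proof of Proposition 4.* **Upper bound.** Run the sealed auction, and let types below the reserve enter with a zero deposit and no chance of winning. Entry then reveals nothing. If a bidder stays out, the contract draws a report for him from $F$ and keeps the item if that report wins. The incentives of the others are therefore unchanged off the equilibrium path too.

**Lower bound.** Fix $\mu\in(0,1)$ and put $M=\lfloor\mu L/\ln(1+e)\rfloor$. Let $k_i$ be the number of marked bidders before $i$, and set $Y_i=M-k_i$. Since $E[Y_{i+1}]=(1-1/n)E[Y_i]$, we have
$$E[k_{n+1}]\ge(1-1/e)M.$$

Let $G_i\in\mathcal G_i$ be the event that every marked $j<i$ entered and had $g_j\le1/2$. Let $B_i=G_i\cap\{y_i\le Y_i-\delta\}$.

Suppose that $G_i$ holds and $k_i=k$. The earlier marked bidders had thresholds $M-l$, for $l=0,\dots,k-1$. The one with threshold $M-l$ has rank above $M-k$ with conditional probability at least $(k-l-\frac12)/(M-l)$. Using $1-\frac1{2s}\ge\frac s{s+1}$ for $s\ge1$, the product in (7) is at least
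$$\binom Mk^{-1}\prod_{s=1}^k\Big(1-\frac1{2s}\Big)\ge\frac1{(M+1)\binom Mk}.$$
By the binomial theorem, $\binom Mke^{M-k}\le(1+e)^M\le c^{-\mu}$. So $\Pr(C_i\mid\mathcal F_i)\ge c^\mu/(2(M+1))$ on $B_i$, and Lemma 1 applies with $\alpha=(1+\mu)/2$.

It remains to show that $G_{n+1}$ is likely. The first claim of the lemma gives
$$\Gamma:=\sum_i\Pr(G_i,\ i\text{ is marked and stays out})=\frac1n\sum_iE[g_i\mathbf 1_{G_i}]\le\delta+c^{(1-\alpha)/3}.$$
Given $\mathcal G_i$, bidder $i$ is marked with probability at most $M/n$. By Markov's inequality,
$$\sum_i\Pr(G_i,\ i\text{ is marked},\ g_i>1/2)\le2M\Gamma.$$
Thus $G_{n+1}$ fails with probability at most $(2M+1)\Gamma=O(1/L)$. At most $M$ bidders are marked, so
$$\sum_i\Pr(B_i)\ge(1-1/e)M-O(1).$$
Since $(1-1/e)/\ln(1+e)>0.481$, the lemma gives the claim when $\mu$ is close to $1$. ∎

*Proof of Proposition 5.* **Upper bound.** Let $r_0=0$ for welfare and $r_0=r^*$ for revenue. Run the range auction with reserve $r=\max\{r_0,v(\min\{n,L\})\}$, so that $Y_1\le L$.

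The entry value $w=v(Y_i)$ never exceeds the maximum of $r$ and the earlier reports. So, when the others are truthful, a report $t\ge w$ wins exactly when all other values are below $t$, up to ties. Given the record, this has probability $H(t)F(t)^{n-i}$. Truthful play is therefore an equilibrium, and the highest value above $r$ wins.

Raising the reserve from $r_0$ to $r$ matters only on a lower tail of $V$ of probability at most $e^{-L}=c$. Both $V$ and $\varphi(V)^+$ are nondecreasing in $V$, so this costs at most a fraction $c$ of $W^*$ or $R^*$.

Next we bound the deposits. Let $Z$ be the highest value among the bidders other than $i$. Then $\max\{w,Z\}=\max\{r,Z\}$ almost surely. For an entrant, the numerator in (1) is thus $E[P\,\mathbf 1\{Z<v_i\}\mid\text{record},v_i]$. We have $P\le v_i$ if $Z<v_i$, and $P\ge v_i$ otherwise. Hence
$$d_i\le E[P\mid\text{record},v_i,Z<v_i]\le E[P\mid\text{record},v_i].$$
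If $N$ is the number of entrants, it follows that $D\le E[PN]=E[P]\,\tilde E[N]$. Here $\tilde E$ is expectation under the measure with density $P/E[P]$.

The price $P$ is nonincreasing in every rank. Under the new measure, $y_i$ therefore has a nonincreasing density given the earlier ranks. The decrease $\ln(Y_i/Y_{i+1})$ at an entry is a nonincreasing step function of $y_i/Y_i$, and its mean under the uniform law is $\kappa_K$. So every entry lowers $\ln Y$ by at least $\kappa_K$ in conditional expectation.

The entries made while $Y_i>1$ lower $\ln Y$ by at most $\ln L+\ln(1/\tau_1)$ in total. Their expected number is thus at most $(\ln L+\ln(1/\tau_1))/\kappa_K$.

All other entrants have rank at most $1$. The price depends only on the two best ranks. Given these, each remaining rank is at most $1$ with probability at most $1/n$. So these entrants add at most $3$ to $\tilde E[N]$. Altogether, the loss is at most $c\,(\ln L/\kappa_K+O_K(1))$.

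**Lower bound.** Start from $Y_1=L/2$. For $\lambda=0,\dots,K$ define
$$b_i^\lambda=\min\Big\{b\in[0,Y_i]:\ \int_b^{Y_i}\sigma_i^\lambda(y)\,dy\le\delta\Big\}.$$
If $i$ is unmarked, put $Y_{i+1}=Y_i$. If he is marked and shows label $\lambda$, put $Y_{i+1}=b_i^\lambda$. As an exception, reset the threshold to $0$ at the $\lceil\sqrt L\rceil$-th mark. Let $N$ now denote the number of marked bidders, so that $E[N]=\frac1n\sum_iE[Y_i]$.

Let $B_i=\{y_i\le Y_i-\delta\}$. On $B_i$ we have $Y_i>0$, so there were at most $\sqrt L$ earlier marks. At each of them, the integral defining the new threshold equals $\delta$. Each factor in the product in (7) is therefore at least $\delta/L$, and
$$\Pr(C_i\mid\mathcal F_i)\ge\tfrac12c^{1/2}(\delta/L)^{\sqrt L}\ge c^{2/3}.$$
Lemma 1 gives
$$\ell\ge c\,(E[N]-o(1)),\qquad\frac1n\sum_iE[g_i]\le\delta+c^{1/9}.\tag{8}$$

We bound $E[N]$ using the potential $\Phi(Y)=\ln\max\{Y,1\}$, which never drops by more than $\ln L$. Condition on $\mathcal G_i$, and ignore the reset for now. Multiplied by $n$, the expected drop at step $i$ has three parts.

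- Label $0$ contributes at most $g_i\ln L$.
- Ranks $y>b_i^\lambda$ showing a label $\lambda\ge1$ contribute at most $K\delta\ln L$ in total.
- The rest contributes at most the area of the union of the rectangles $[0,b_i^\lambda]\times[0,\ln(Y_i/b_i^\lambda)]$, over $\lambda\ge1$ with $b_i^\lambda>0$. This uses $\sum_\lambda\sigma_i^\lambda(y)=1$.

Let $b=\max_{\lambda\ge1}b_i^\lambda$. Integrating $\sum_\lambda\sigma_i^\lambda=1$ over $[b,Y_i]$ gives $Y_i-b\le g_i+K\delta$. The widest rectangle thus has area $b\ln(Y_i/b)\le Y_i-b\le g_i+K\delta$. By (2), the other $K-1$ rectangles cover an area of at most $\kappa_KY_i$. So the expected drop at step $i$ is at most
$$\frac{\kappa_KY_i+(g_i+K\delta)(1+\ln L)}n.$$

The reset occurs with probability at most $E[N]/\sqrt L$. Since the thresholds are nonincreasing, $E[Y_{n+1}]\le E[N]$, and so $E[\Phi(Y_{n+1})]\le\ln(1+E[N])$. Summing the drops and using (8),
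$$\ln(L/2)\le\Big(\kappa_K+\frac{\ln L}{\sqrt L}\Big)E[N]+\ln(1+E[N])+o(1).$$
Hence $E[N]\ge(1/\kappa_K-o(1))\ln L$, and (8) completes the proof. ∎
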